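\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\soft}{soft}
\newcommand{\R}{\mathbb R}
\newcommand{\nw}[1]{\|#1\|_{1,w}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Polylogarithmic Sign Search for Diagonal-Metric Proximal Maps\\ of Diagonally Dominant Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

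\begin{document}
\maketitle

\begin{abstract}
Low-rank proximal quasi-Newton methods reduce each step to proximal maps in a diagonal metric, whereas a nonseparable regularizer usually comes with only its ordinary proximal map. For a metric of condition number \(\kappa\), general splitting methods pass from the second map to the first with about \(\sqrt\kappa\) calls. We reduce this dependence to a polylogarithm for \emph{diagonally dominant} regularizers, those whose ordinary proximal maps are nonexpansive in a common weighted \(\ell_1\) norm. The class contains SLOPE, anisotropic total variation and its Huber variant, overlapping \(\ell_\infty\) group norms, graph \(p\)-Dirichlet energies, all \(L^\natural\)-convex functions, and their sums. A deterministic \emph{sign search} computes any diagonal-metric proximal point to relative accuracy \(\epsilon\) in that norm with \(\mathcal O(\log^3(2\kappa)\log(2\kappa/\epsilon))\) ordinary proximal calls. The count does not depend on the dimension \(d\), and each call carries \(\mathcal O(d)\) extra work. The constant is large, and the result is theoretical.

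As consequences, diagonal-plus-rank-\(r\) metrics need \(r\) times a polylogarithmic number of calls for the regularizers listed above, and obstacle problems with a positive definite symmetric M-matrix need polylogarithmically many linear solves. The two structural hypotheses are sharp. Randomized algorithms need \(\Omega(\sqrt\kappa)\) calls in the worst case if the metric may have \(2\times2\) blocks, or if the \(\ell_1\) Lipschitz constant of the proximal maps may be any fixed number above one.
\end{abstract}

\noindent\textbf{AMS classification:} 90C25, 90C53, 90C60, 47H06, 65K05

\section{Introduction}

The setting of this paper is composite convex minimization,
\begin{equation}\label{eq:composite}
    \min_{x\in\R^d} f(x)+h(x),
\end{equation}
with a smooth convex loss \(f\) and a proper, closed, convex regularizer \(h\). We access \(h\) only through its ordinary proximal maps
\[
    \prox_{\gamma h}(z)=\arg\min_x\Bigl\{h(x)+\frac1{2\gamma}\|x-z\|_2^2\Bigr\},
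    \qquad \gamma>0 .
\]
One evaluation, at any \(z\) and any \(\gamma\), is a \emph{call}.

Proximal gradient methods make one call per iteration \cite{beck2009}. To cope with ill-conditioning, variable-metric methods replace the Euclidean norm by the norm of a positive definite matrix \(B\). Each iteration then requires the scaled proximal point
\begin{equation}\label{eq:scaled}
    \prox_h^B(y)=\arg\min_x\Bigl\{h(x)+\frac12\|x-y\|_B^2\Bigr\}.
\end{equation}
If \(B\) has condition number \(\kappa\), Douglas--Rachford splitting solves \eqref{eq:scaled} with \(\mathcal O(\sqrt\kappa)\) calls per digit of accuracy \cite{giselsson2017}. This cost can cancel the benefit of the metric.

Quasi-Newton metrics are low-rank corrections of a diagonal matrix, and the low-rank part is well understood. Becker and Fadili \cite{becker2012} and Becker, Fadili and Ochs \cite{becker2019} reduce it to a low-dimensional equation. The Decomposed Bilevel Search (DBS) of Li and Yuan \cite{li2026} treats the zero-memory Broyden metrics with \(\mathcal O(\log^2(1/\epsilon))\) residual evaluations and no generalized Jacobians. Every such evaluation, however, is a proximal map in the \emph{diagonal} metric. Diagonal scalings carry useful curvature information \cite{park2020}, but their proximal map is not an ordinary one when \(h\) is nonseparable. The experiments in \cite{li2026} use a multiple of the identity, and fully diagonal and block-diagonal scalings are proposed there as an extension for cases where the required map is inexpensive. We ask when the ordinary proximal map is enough to make it so.

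Known fast methods use more information about \(h\). Friedlander and Goh \cite{friedlander2017} apply an interior-point method to a conic description. For total variation and other Lov\'asz extensions, the level sets of the solution can be found separately by submodular minimization, and bisection on the level handles any separable loss \cite{hochbaum2001,chambolle2009,jegelka2013}. This decomposition is unavailable for Huber or quadratic penalties on differences. Jambulapati et al.\ \cite{jambulapati2023} recover a spectral approximation of an unknown Laplacian by a randomized method, an approach specific to linear operators. For Laplacian quadratics under sign constraints, Chen, Peng and Wang \cite{chen2021} obtain nearly linear time with graph sparsifiers. Vladu \cite{vladu2025} solves that problem for symmetric M-matrices in \(\widetilde{\mathcal O}(d^{1/3})\) interior-point iterations.

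We use a single property that these examples share: their proximal maps are nonexpansive in a possibly weighted \(\ell_1\) norm. We call such regularizers \emph{diagonally dominant}. The property is classical in nonlinear semigroup theory \cite{brezis1973,benilan1991,cipriani2003}. To our knowledge, it was not known to give a bound on the number of calls that is subpolynomial in \(\kappa\) and independent of \(d\).

Our contributions are the following.
\begin{itemize}
    \item For every diagonally dominant \(h\) and every diagonal metric of condition number \(\kappa\), we solve \eqref{eq:scaled} to relative weighted-\(\ell_1\) accuracy \(\epsilon\) with \(\mathcal O(\log^3(2\kappa)\log(2\kappa/\epsilon))\) calls (Theorem~\ref{th:main}). The method is deterministic, acts coordinatewise between calls, and tolerates inexact calls. It also applies to accretive operators that are not subdifferentials.

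    \item For unit weights, we extend the bound, with further logarithmic factors, to diagonal-plus-low-rank metrics and to sums of \(h\) and a separable convex function with a bounded multiplier. The first extension covers the fully diagonal DBS metrics. We also solve obstacle problems with a positive definite symmetric M-matrix by polylogarithmically many linear solves.

    \item We prove that \(\Omega(\sqrt\kappa)\) calls are necessary, even with randomization, in two neighboring cases. In the first, \(h\) is diagonally dominant and the metric has \(2\times2\) blocks. In the second, the metric is diagonal and the proximal maps are \((1+\zeta)\)-Lipschitz in \(\ell_1\), for a fixed \(\zeta>0\).
\end{itemize}

Section~\ref{sec:prelim} introduces the class of regularizers. Section~\ref{sec:search} presents and analyzes the sign search. Section~\ref{sec:applications} derives its consequences, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusions} states limitations and open questions.

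\section{Notation and Preliminaries}
\label{sec:prelim}

For a vector \(w\) with positive entries, put \(\nw{x}=\sum_iw_i|x_i|\). Absolute values, signs, maxima and the product \(\odot\) act on vectors coordinatewise, with \(\sgn 0=0\). The all-ones vector is \(\mathbf 1\), \([t]_+=\max\{t,0\}\), and \(\soft_\tau(z)=\sgn z\odot[\,|z|-\tau\mathbf 1]_+\). A map \(\Psi:\R^d\to\R^d\) is \emph{diagonal} if \(\Psi(x)_i=\psi_i(x_i)\). It has \emph{slopes in} \([\mu,L]\) if all difference quotients of all \(\psi_i\) lie in that interval.

\begin{definition}[Diagonal dominance]
An operator \(A:\R^d\rightrightarrows\R^d\) is \emph{\(w\)-accretive} if, for every \(\gamma>0\), the resolvent \(J_\gamma=(I+\gamma A)^{-1}\) is single-valued, defined everywhere, and nonexpansive in \(\nw{\cdot}\). A proper, closed, convex function \(h\) is \emph{diagonally dominant with weight \(w\)} if \(\partial h\) is \(w\)-accretive. In that case \(J_\gamma=\prox_{\gamma h}\). \emph{Unit weight} means \(w=\mathbf 1\).
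\end{definition}

The name comes from the affine case \(Ax=Mx-b\). If
\begin{equation}\label{eq:dd}
    w_jM_{jj}\ge\sum_{i\ne j}w_i|M_{ij}|\qquad\text{for all }j,
\end{equation}
then \(\sum_iw_i(\sgn z_i)(Mz)_i\ge0\). Hence \(\nw{z+\gamma Mz}\ge\nw z\), and \(A\) is \(w\)-accretive.

The following estimate goes back to Brezis and Strauss \cite{brezis1973}.

\begin{lemma}[Comparison]\label{lem:comparison}
Let \(A\) be \(w\)-accretive, \(a\in Ax\) and \(a'\in Ax'\). There is \(\xi\in[-1,1]^d\), with \(\xi_i=\sgn(x_i-x_i')\) whenever \(x_i\ne x_i'\), such that \(\sum_iw_i\xi_i(a_i-a_i')\ge0\). Consequently, for every nondecreasing diagonal map \(\Psi\) and every \(s\ge0\),
\begin{equation}\label{eq:comparison}
    \nw{\Psi(x)-\Psi(x')}+s\nw{x-x'}
    \le\nw{a-a'+\Psi(x)-\Psi(x')+s(x-x')}.
\end{equation}
\end{lemma}
\begin{proof}
Set \(\xi_i=\sgn(a_i-a_i')\) where \(x_i=x_i'\). Since \(x=J_\gamma(x+\gamma a)\) and \(x'=J_\gamma(x'+\gamma a')\), for small \(\gamma>0\) we have
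\[
    0\le\nw{x-x'+\gamma(a-a')}-\nw{x-x'}=\gamma\sum_iw_i\xi_i(a_i-a_i').
\]
Pairing the vector on the right of \eqref{eq:comparison} with \(w\odot\xi\) proves that inequality.
\end{proof}

To recognize diagonally dominant functions we use a criterion from the theory of nonlinear Dirichlet forms \cite{cipriani2003}.

\begin{proposition}[A criterion and its calculus]\label{prop:criterion}
Let \(h\) be proper, closed and convex. Suppose that, for all \(x,x'\) and all \(\tau\ge0\),
\begin{equation}\label{eq:criterion}
    h(x-t)+h(x'+t)\le h(x)+h(x'),\qquad t=\tfrac12\soft_\tau(x-x').
\end{equation}
Then \(h\) is diagonally dominant with unit weight. Inequality \eqref{eq:criterion} holds for every \(L^\natural\)-convex function. It is preserved by sums, by minimizing out a subset of the variables, and by substitutions \(x\mapsto Ex+b\) in which each row of \(E\) is a signed coordinate vector.
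\end{proposition}
\begin{proof}
Let \(x=\prox_{\gamma h}(z)\), \(x'=\prox_{\gamma h}(z')\) and \(\tau=\|z-z'\|_\infty\). The subgradient inequalities at \(x\) and \(x'\), together with \eqref{eq:criterion}, give
\[
    0\ge\langle (x-x')-(z-z'),t\rangle\ge2\|t\|_2^2 .
\]
So \(t=0\), and \(\prox_{\gamma h}\) is nonexpansive in \(\ell_\infty\). This map is a gradient. Its mollifications therefore have symmetric Jacobians, whose \(\ell_1\) and \(\ell_\infty\) operator norms agree. They are nonexpansive in \(\ell_1\), and so is their limit.

By definition, \(L^\natural\)-convexity means that \(h(x-b)+h(x'+b)\le h(x)+h(x')\) for \(b=[x-x'-\tau\mathbf 1]_+\) and all \(\tau\ge0\). Convexity gives the same inequality for \(b/2\). Applying it again to the new pair, with the two points interchanged, yields \eqref{eq:criterion}. The closure properties hold because \(\soft_\tau\) is odd and acts coordinatewise.
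\end{proof}

\noindent\textbf{Examples.}
Separable convex functions, convex functions of a difference \(x_i-x_j\), and Lov\'asz extensions of submodular set functions are \(L^\natural\)-convex \cite[Chapter~7]{murota2003}. This covers anisotropic total variation, its Huber variant, the fused lasso, graph \(p\)-Dirichlet energies, and bound and difference constraints. The SLOPE norm \(\sum_j\omega_j|x|_{(j)}\) is the Lov\'asz extension of \(S\mapsto\sum_{j\le\min\{|S|,d\}}\omega_j\), evaluated at \((x,-x)\in\R^{2d}\). The \(\ell_\infty\) norm of a group of coordinates is a special case. All proper sums of these functions are diagonally dominant with unit weight.

\section{Sign Search for Diagonal Metrics}
\label{sec:search}

We treat a problem slightly more general than \eqref{eq:scaled}: find \(x^*\) with
\begin{equation}\label{eq:inclusion}
    0\in Ax^*+\Phi(x^*).
\end{equation}

\begin{assumption}\label{ass:main}
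The operator \(A\) is \(w\)-accretive for some \(w\), which need not be known. The map \(\Phi\) is diagonal and has slopes in a known interval \([\mu,L]\) with \(\mu>0\). We write \(\kappa=L/\mu\).
\end{assumption}

For \(A=\partial h\) and \(\Phi(x)=D(x-y)\) with \(D\) diagonal, the solution is \(\prox_h^D(y)\). For every \(s\ge0\) and \(c\in\R^d\), the inclusion \(0\in Ax+\Phi(x)+s(x-c)\) has exactly one solution. Indeed, \(x\mapsto J_\gamma(x-\gamma\Phi(x)-\gamma s(x-c))\) is a contraction in \(\nw{\cdot}\) for \(\gamma=1/(L+s)\). We measure progress by the residual
\[
    \res(x)=\inf\{\nw{a+\Phi(x)}:a\in Ax\}.
\]
Lemma~\ref{lem:comparison} gives
\begin{equation}\label{eq:error}
    \mu\nw{x-x^*}\le\nw{\Phi(x)-\Phi(x^*)}\le\res(x).
\end{equation}

The notation \(x=\textsc{Call}(s,c,p)\) means that
\[
    \delta\in Ax+p+s(x-c)
\]
for a vector \(\delta\), the \emph{defect} of the call. An exact call has \(\delta=0\) and returns \(J_{1/s}(c-p/s)\).

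\subsection{The algorithm}

The middle term of \eqref{eq:error} suggests what to search for. If \(\res(\bar x)\le m\), then the multiplier \(\Phi(x^*)\) lies within \(\ell_1\) distance \(m\) of \(\Phi(\bar x)\), however large \(\kappa\) is. We look for it with multiplicative updates, whose cost depends only logarithmically on the range of scales.

At a fixed value of \(s\), these updates locate the solution to within a small multiple of \(m/s\). That does not give a small residual unless \(s\) is as large as \(L\). We therefore raise \(s\) slowly from \(\mu/16\) to \(L\), while moving the center \(c\) toward the computed points. One such \emph{sweep} halves the residual.

Algorithm~\ref{alg:sign} uses the parameters
\begin{equation}\label{eq:parameters}
    K=\lceil\log_2(16\kappa)\rceil,\quad
    \eta=\frac1{320K},\quad
    \theta=2^{-20K},\quad
    \alpha=\frac1{2\cdot10^6K^2},\quad
    N=\frac K\alpha .
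\end{equation}

\begin{algorithm}[ht]
\caption{Sign search for \(0\in Ax+\Phi(x)\)}
\label{alg:sign}
\begin{algorithmic}[1]
\Require Starting point \(x^{\rm in}\), slope bounds \(\mu,L\), accuracy \(\epsilon\in(0,1)\).
\State \(\bar x=\textsc{Call}(L,x^{\rm in},\Phi(x^{\rm in}))\).
\For{\(j=1,\ldots,\lceil\log_2(3\kappa/\epsilon)\rceil\)} \Comment{one sweep}
    \State \(p=\Phi(\bar x)\), \ \(c_0=\bar x\), \ \(s_0=\mu/16\), \ \(q_0=e_{-1}=0\).
    \For{\(t=0,\ldots,N-1\)}
        \State \(x_t=\textsc{Call}(s_t,c_t,p+q_t)\).
        \State \(\rho_t=\Phi(x_t)-p-q_t\).
        \State \(e_t=\max\{e_{t-1},\,\theta(|\rho_t|+|q_t|)\}\).
        \State \(q_{t+1}=q_t+\eta\,(|q_t|+e_t)\odot\sgn\rho_t\).
        \State \(s_{t+1}=(1+\alpha)s_t\), \ \(c_{t+1}=(c_t+\alpha x_t)/(1+\alpha)\).
    \EndFor
    \State \(\bar x=\textsc{Call}(s_N,c_N,\Phi(c_N))\).
\EndFor
\State \Return \(\bar x\).
\end{algorithmic}
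\end{algorithm}

The ingredients have precedents. The update of \(q_t\) is a signed multiplicative step of the kind studied in \cite{kivinen1997,ghai2020}, driven by signs as in Rprop \cite{riedmiller1993}. The update of \((s_t,c_t)\) is a form of recursive regularization \cite{allenzhu2018}. Sherman \cite{sherman2017} reduces \(\ell_1\) residuals by composing low-accuracy multiplicative-weights solvers. The new points are that the observable signs of \(\rho_t\) can replace the unknown signs of Lemma~\ref{lem:comparison}, and that the target multiplier moves by only \(\mathcal O(m)\) during a whole sweep.

\subsection{A scalar tracking inequality}

We first study one coordinate. In the next lemma, \(v_t\) is a moving target for \(q_t\) and \(\ell_t\) is a loss.

\begin{lemma}[Scalar tracking]\label{lem:scalar}
Let \(0<\theta\le\eta\le1/4\) and \(\Lambda=\log(1/\theta)\). Let \(\rho_t,v_t,\ell_t\) be real numbers for \(0\le t<n\). Define \(q_0=e_{-1}=0\) and
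\[
    e_t=\max\{e_{t-1},\theta(|\rho_t|+|q_t|)\},\qquad
    q_{t+1}=q_t+\eta(|q_t|+e_t)\sgn\rho_t .
\]
Suppose that, for each \(t\), we have \(|\ell_t|\le|v_t-q_t|\) and
\begin{equation}\label{eq:alternative}
    \ell_t=-|v_t-q_t|
    \qquad\text{or}\qquad
    \rho_t(v_t-q_t)\ge(v_t-q_t)^2 .
\end{equation}
Then, for every \(V\ge|v_0|+\sum_{t=1}^{n-1}|v_t-v_{t-1}|\),
\[
    \sum_{t<n}\ell_t\le V\Bigl(4\eta n+\frac{6\Lambda}\eta\Bigr)+e_{n-1}\Bigl(n+\frac1\eta\Bigr).
\]
\end{lemma}
\begin{proof}
By continuity we may assume \(V>0\). Put
\[
    f_t=\max\{e_t,\theta\eta V\},\qquad
    \sigma_t=\frac{|q_t|+e_t}{|q_t|+f_t}\sgn\rho_t\in[-1,1],
\]
so that \(q_{t+1}=q_t+\eta\sigma_t(|q_t|+f_t)\). We claim that
\begin{equation}\label{eq:surrogate}
    \ell_t\le\sigma_t(v_t-q_t)+\eta V .
\end{equation}
This is clear in the first case of \eqref{eq:alternative}. In the second case, if \(e_t\ge\theta\eta V\), then \(\sigma_t(v_t-q_t)=|v_t-q_t|\ge\ell_t\). Otherwise \(\sigma_t(v_t-q_t)\ge0\) and \(\ell_t\le|\rho_t|\le e_t/\theta<\eta V\).

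Next, \(|q_{t+1}|\le|q_t|+\eta\sigma_tq_t+\eta f_t\). Summing from \(q_0=0\) gives
\begin{equation}\label{eq:q-part}
    -\sum_{t<n}\sigma_tq_t\le nf_{n-1}\le n(e_{n-1}+\eta V).
\end{equation}

It remains to bound \(\sum_t\sigma_tv_t\). Define
\[
    G(q,f)=\int_0^q\frac{du}{|u|+f}=(\sgn q)\log\Bigl(1+\frac{|q|}f\Bigr).
\]
For \(u\) between \(q_t\) and \(q_{t+1}\), the ratio \((|u|+f_t)/(|q_t|+f_t)\) lies in \([1-\eta,1+\eta]\). Hence
\[
    \bigl|G(q_{t+1},f_t)-G(q_t,f_t)-\eta\sigma_t\bigr|\le2\eta^2 .
\]
Since \(|q_t|\le f_t/\theta\), both \(|G(q_t,f_t)|\) and \(|G(q_{t+1},f_t)|\) are at most \(\log((1+\eta)(1+1/\theta))\le2\Lambda\). For \(f'\ge f\) we have \(|G(q,f')-G(q,f)|\le\log(f'/f)\). The sequence \(f_t\) is nondecreasing, and
\[
    \log\frac{f_{n-1}}{f_0}\le\log\Bigl(1+\frac{e_{n-1}}{\theta^2V}\Bigr)\le2\Lambda+\frac{e_{n-1}}V .
\]
Telescoping therefore yields, for every \(j<n\),
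\[
    \eta\Bigl|\sum_{t=j}^{n-1}\sigma_t\Bigr|\le2\eta^2n+6\Lambda+\frac{e_{n-1}}V .
\]
With \(v_{-1}=0\), summation by parts now gives
\begin{equation}\label{eq:v-part}
    \sum_{t<n}\sigma_tv_t=\sum_{j<n}(v_j-v_{j-1})\sum_{t=j}^{n-1}\sigma_t
    \le V\Bigl(2\eta n+\frac{6\Lambda}\eta\Bigr)+\frac{e_{n-1}}\eta .
\end{equation}
Sum \eqref{eq:surrogate} over \(t\) and insert \eqref{eq:q-part} and \eqref{eq:v-part}.
\end{proof}

\subsection{Contraction of one sweep}

\begin{proposition}[One sweep halves the residual]\label{prop:sweep}
Let Assumption~\ref{ass:main} hold. Suppose that a sweep starts from \(\bar x\) with \(\res(\bar x)\le m\), and that all its defects satisfy \(\nw\delta\le\eta m\). Then its output \(x^+\) satisfies \(\res(x^+)\le m/2\).
\end{proposition}
\begin{proof}
In this proof \(\|\cdot\|\) stands for \(\nw\cdot\).

\medskip\noindent\textbf{Reference points.}
For \(0\le t\le N\), let \(u_t\) solve
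\[
    0\in Au_t+\Phi(u_t)+s_t(u_t-c_t).
\]
Define
\[
    v_t=\Phi(u_t)-p,\qquad g_t=s_t(c_t-u_t),\qquad
    \mathcal E_n=\alpha\sum_{t<n}s_t\|x_t-u_t\| .
\]
Comparing \(u_0\) with \(\bar x=c_0\) in \eqref{eq:comparison} gives \(\|v_0\|\le m\). Thus \(\|u_0-c_0\|\le m/\mu\) and \(\|g_0\|\le m/16\).

The update of \((s_t,c_t)\) says that, for every \(u\),
\[
    s_{t+1}(u-c_{t+1})=s_t(u-c_t)+\alpha s_t(u-x_t).
\]
So \(u_t\) satisfies the inclusion that defines \(u_{t+1}\) up to the error \(\alpha s_t(u_t-x_t)\). By \eqref{eq:comparison},
\[
    \|v_{t+1}-v_t\|+s_{t+1}\|u_{t+1}-u_t\|\le\alpha s_t\|x_t-u_t\| .
\]
Moreover, \(g_{t+1}=g_t+\alpha s_t(x_t-u_t)-s_{t+1}(u_{t+1}-u_t)\). It follows that
\begin{equation}\label{eq:drift}
    \|v_0\|+\sum_{t=1}^n\|v_t-v_{t-1}\|\le m+\mathcal E_n,\qquad
    \|g_n\|\le\frac m{16}+2\mathcal E_n .
\end{equation}

\medskip\noindent\textbf{Observable signs.}
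Let \(\delta_t\) be the defect of the call that produces \(x_t\). Subtracting the inclusions for \(x_t\) and \(u_t\), we find \(a\in Ax_t\) and \(a'\in Au_t\) with
\[
    a-a'+s_t(x_t-u_t)=v_t-q_t+\delta_t .
\]
Take \(\xi\) from Lemma~\ref{lem:comparison} and put \(\ell_t=\xi\odot(v_t-q_t)\). Then
\begin{equation}\label{eq:loss}
    s_t\|x_t-u_t\|\le\sum_iw_i\ell_{t,i}+\eta m .
\end{equation}
Each coordinate satisfies \eqref{eq:alternative}. If \(x_{t,i}-u_{t,i}\) and \(v_{t,i}-q_{t,i}\) have strictly opposite signs, the first case holds. Otherwise the second case holds, because \(\Phi\) is nondecreasing and
\[
    \rho_t=\bigl(\Phi(x_t)-\Phi(u_t)\bigr)+(v_t-q_t).
\]
In both cases \(\ell_{t,i}\le(\sgn\rho_{t,i})(v_{t,i}-q_{t,i})\). The left side of \eqref{eq:loss} is nonnegative, so
\begin{equation}\label{eq:growth}
    \sum_iw_i(\sgn\rho_{t,i})\,q_{t,i}\le\|v_t\|+\eta m .
\end{equation}

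\medskip\noindent\textbf{Accumulated error.}
We show by induction that
\begin{equation}\label{eq:induction}
    \mathcal E_n\le m/16,\qquad\|q_n\|\le nm,\qquad 0\le n\le N .
\end{equation}
The case \(n=0\) is trivial. Suppose that \eqref{eq:induction} holds up to some \(n<N\). For \(t\le n\), \eqref{eq:drift} gives \(\|v_t\|\le2m\), and \eqref{eq:loss} gives
\begin{equation}\label{eq:crude}
    s_t\|x_t-u_t\|\le\|v_t-q_t\|+\eta m\le2Nm .
\end{equation}
Since \(L/s_t\le16\kappa\), we obtain \(\|\rho_t\|+\|q_t\|\le35\kappa Nm\). Hence
\[
    \|e_n\|\le35\kappa N^2\theta m\le\eta m .
\]
For the last inequality, use \(K\ge4\) and \(16\kappa\le2^K\) to get \(35\kappa N^2/\eta\le2^{52}\,2^KK^7\le2^{20K}\). By \eqref{eq:growth},
\[
    \|q_{n+1}\|\le\|q_n\|+\eta\bigl(\|v_n\|+\eta m+\|e_n\|\bigr)\le(n+1)m .
\]

Now apply Lemma~\ref{lem:scalar} to each coordinate over the rounds \(0,\ldots,n\), with \(V_i=|v_{0,i}|+\sum_{t=1}^n|v_{t,i}-v_{t-1,i}|\). By \eqref{eq:drift}, \(\sum_iw_iV_i\le2m\). Summing \eqref{eq:loss} over \(t\) gives
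\[
\begin{aligned}
    \mathcal E_{n+1}
    &\le\alpha\Bigl[2m\Bigl(4\eta N+\frac{6\Lambda}\eta\Bigr)+\eta m\Bigl(N+\frac1\eta\Bigr)+\eta mN\Bigr]\\
    &=10\eta Km+\alpha\Bigl(\frac{12\Lambda}\eta+1\Bigr)m
    \le\frac m{32}+\frac m{32},
\end{aligned}
\]
where we used \(\Lambda\le14K\) and \eqref{eq:parameters}. This proves \eqref{eq:induction}. In particular, \(\|g_N\|\le3m/16\).

\medskip\noindent\textbf{The last call.}
Write \(s=s_N\), \(c=c_N\) and \(u=u_N\). Since \((1+\alpha)^{1/\alpha}\ge2\), we have \(s\ge2^K\mu/16\ge L\). If \(\delta\) is the defect of the last call, then
\[
    \delta+s(c-x^+)-\bigl(\Phi(c)-\Phi(x^+)\bigr)\in Ax^++\Phi(x^+).
\]
The diagonal map \(sI-\Phi\) has slopes in \([0,s]\), so
\begin{equation}\label{eq:last}
    \res(x^+)\le s\|c-x^+\|+\|\delta\| .
\end{equation}
Comparing \(x^+\) with \(u\) in \eqref{eq:comparison}, with \(\Psi=0\), gives
\[
    s\|x^+-u\|\le\|\Phi(u)-\Phi(c)\|+\|\delta\|\le\|g_N\|+\|\delta\| .
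\]
Therefore \(\res(x^+)\le2\|g_N\|+2\eta m\le m/2\).
\end{proof}

\subsection{Computational cost}

\begin{theorem}[Diagonal metrics from ordinary calls]\label{th:main}
Let Assumption~\ref{ass:main} hold, let \(\epsilon\in(0,1)\), and let \(R\ge\nw{x^{\rm in}-x^*}\). Suppose that all calls are exact, or more generally that their defects satisfy \(\nw\delta\le\eta\mu\epsilon R\). Then Algorithm~\ref{alg:sign} returns \(\bar x\) with \(\nw{\bar x-x^*}\le\epsilon R\) after
\[
    \mathcal O\bigl(\log^3(2\kappa)\log(2\kappa/\epsilon)\bigr)
\]
calls. The implied constant is absolute. Each call is accompanied by \(\mathcal O(1)\) evaluations of \(\Phi\) and \(\mathcal O(d)\) arithmetic operations, and the method stores \(\mathcal O(d)\) numbers.

In particular, this bound holds for computing \(\prox_h^D(y)\) when \(h\) is diagonally dominant and \(D\succ0\) is diagonal with condition number \(\kappa\).
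\end{theorem}
\begin{proof}
Let \(\bar x\) be the result of the first call, with defect \(\delta\). Compare it with \(x^*\) in \eqref{eq:comparison}, with \(\Psi=0\). Since \(LI-\Phi\) has slopes in \([0,L]\), we get \(L\nw{\bar x-x^*}\le LR+\nw\delta\). The argument for \eqref{eq:last} then gives \(\res(\bar x)\le2LR+2\nw\delta\le3LR\).

Apply Proposition~\ref{prop:sweep} to sweep \(j\) with \(m=3LR/2^{j-1}\). For every sweep performed, this number is at least \(\mu\epsilon R\), so the defects are admissible. The final residual is at most \(\mu\epsilon R\), and \eqref{eq:error} gives the stated accuracy. Each sweep makes \(N+1=2\cdot10^6K^3+1\) calls.
\end{proof}

\begin{remark}\label{rem:bounded}
The algorithm never uses \(w\), \(m\) or \(R\). Its iterates also stay bounded. By \eqref{eq:crude}, \eqref{eq:drift} and \eqref{eq:error}, a sweep that starts with residual at most \(m\) satisfies \(\nw{x_t-x^*}\le33Nm/\mu\).
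\end{remark}

\section{Quasi-Newton Metrics and Separable Terms}
\label{sec:applications}

Throughout this section, \(\epsilon\in(0,1)\), and calls are exact unless stated otherwise.

\subsection{Diagonal-plus-low-rank metrics}

We combine Theorem~\ref{th:main} with two known devices: the low-dimensional reduction of \cite{becker2019,li2026}, and cutting planes for Euclidean contractions \cite{huang1999}. The proof is included because the inner solves are now inexact.

\begin{corollary}[Low-rank corrections]\label{cor:lowrank}
Let \(h\) be diagonally dominant with unit weight. Let \(D\) be diagonal, \(I\preceq D\preceq\kappa I\), \(I\preceq B\preceq\kappa I\), and \(\operatorname{rank}(B-D)=r\ge1\). Put \(x^*=\prox_h^B(y)\). Given \(R\ge\|y-x^*\|_2\), a deterministic method finds \(x\) with \(\|x-x^*\|_2\le\epsilon R\) using
\[
    \mathcal O\bigl(r\log^3(2\kappa)\log^2(2d\kappa/\epsilon)\bigr)
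\]
calls.
\end{corollary}
\begin{proof}
Diagonalize \(D^{-1/2}BD^{-1/2}\) to write \(B=D+U\Sigma U^\top\), where \(U^\top D^{-1}U=I_r\) and \(\kappa^{-1}I\preceq I+\Sigma\preceq\kappa I\). For \(a\in\R^r\), put
\[
    x(a)=\prox_h^D(y-D^{-1}Ua),\qquad b(a)=U^\top(y-x(a)).
\]
The vector \(a^*=\Sigma U^\top(x^*-y)\) satisfies \(x(a^*)=x^*\), \(a^*+\Sigma b(a^*)=0\) and \(\|a^*\|_2\le\kappa^{3/2}R\).

Write \(\Delta\) for differences between two values of \(a\). Monotonicity of \(\partial h\) gives \(\|\Delta b\|_2^2\le\|\Delta x\|_D^2\le\langle\Delta a,\Delta b\rangle\). Thus \(a\mapsto x(a)\) and \(a\mapsto2b(a)-a\) are nonexpansive. Also \(\|(2I+\Sigma)^{-1}\Sigma\|_2\le1-1/\kappa\). Hence
\[
    \mathcal T(a)=a+(2I+\Sigma)^{-1}\Sigma\,(2b(a)-a)
\]
is \(2\)-Lipschitz and \(\kappa^{-1}\)-strongly monotone, and it vanishes at \(a^*\).

Let \(\tau=\epsilon R/(11\kappa^2)\). Start from the ball of radius \(2\kappa^{3/2}R\) about the origin. At the center of gravity \(a\) of the current set, compute \(x(a)\) to \(\ell_1\) accuracy \(\tau/(2\sqrt\kappa)\). Since \(\|y-x(a)\|_1\le4\sqrt d\,\kappa^{3/2}R\), Theorem~\ref{th:main} does this with \(\mathcal O(\log^3(2\kappa)\log(2d\kappa/\epsilon))\) calls. We obtain \(\widetilde{\mathcal T}\) within \(\tau\) of \(\mathcal T(a)\).

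If \(\|\widetilde{\mathcal T}\|_2\le9\kappa\tau\), stop. Then \(\|a-a^*\|_2\le10\kappa^2\tau\), and the computed point has the required accuracy. Otherwise \(\nu=\|a-a^*\|_2>4\kappa\tau\), and every \(a'\) within \(\tau\) of \(a^*\) satisfies
\[
    \langle\widetilde{\mathcal T},a-a'\rangle\ge\nu^2/\kappa-\tau\nu-(2\nu+\tau)\tau>0 .
\]
Cut the current set with the halfspace \(\{a':\langle\widetilde{\mathcal T},a-a'\rangle\ge0\}\). This keeps the ball of radius \(\tau\) about \(a^*\). By Gr\"unbaum's inequality \cite{grunbaum1960}, a cut through the center of gravity keeps at most a fraction \(1-1/e\) of the volume. The method therefore stops after \(\mathcal O(r\log(2\kappa/\epsilon))\) cuts.
\end{proof}

On both sides of the DBS framework \cite{li2026}, the metric differs from a positive diagonal matrix by a matrix of rank at most two. Corollary~\ref{cor:lowrank} thus implements the fully diagonal DBS steps with ordinary proximal maps alone, for all the examples in Section~\ref{sec:prelim}.

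\subsection{Separable terms and obstacle problems}

Because \(\kappa\) enters only through its logarithm, a nonsmooth separable term can be replaced by a very stiff smooth one.

\begin{corollary}[Adding a separable function]\label{cor:sum}
Let \(h\) be diagonally dominant with unit weight, and let \(D\) be diagonal with \(I\preceq D\preceq\kappa I\). Let \(\varphi\) be separable, proper, closed and convex, and put \(x^*=\prox_{h+\varphi}^D(y)\). Suppose that some \(p^*\in\partial\varphi(x^*)\) satisfies \(D(y-x^*)-p^*\in\partial h(x^*)\). Given positive bounds \(G\ge\|p^*\|_2\) and \(R\ge\|y-x^*\|_2\), put \(\chi=2\kappa+G/(\epsilon R)\). Then
\[
    \mathcal O\bigl(\log^3\chi\,\log(d\chi/\epsilon)\bigr)
\]
ordinary proximal evaluations of \(h\) and of \(\varphi\) suffice to find \(x\) with \(\|x-x^*\|_2\le\epsilon R\).
\end{corollary}
\begin{proof}
Let \(P_\lambda(x)=(x-\prox_{\lambda\varphi}(x))/\lambda\). The map \(\Phi(x)=D(x-y)+P_\lambda(x)\) is diagonal with slopes in \([1,\kappa+1/\lambda]\). Let \(x_\lambda\) solve \eqref{eq:inclusion} with \(A=\partial h\), and put \(p_\lambda=P_\lambda(x_\lambda)\). Then \(p_\lambda\in\partial\varphi(x_\lambda-\lambda p_\lambda)\). Monotonicity of \(\partial h\) and of \(\partial\varphi\) gives
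\begin{equation}\label{eq:penalty}
    \|x_\lambda-x^*\|_2^2\le\langle p^*-p_\lambda,x_\lambda-x^*\rangle
    \le\lambda\langle p^*-p_\lambda,p_\lambda\rangle\le\frac\lambda4\|p^*\|_2^2 .
\end{equation}
Take \(\lambda=(\epsilon R/G)^2\). Apply Theorem~\ref{th:main} from \(y\), with radius \(2\sqrt d\,R\) and relative accuracy \(\epsilon/(4\sqrt d)\).
\end{proof}

The next application uses the fact that the weight need not be known.

\begin{corollary}[Obstacle problems]\label{cor:obstacle}
Let \(H\) be symmetric with nonpositive off-diagonal entries and \(0\preceq H\preceq\kappa I\), where \(\kappa\ge1\). Let
\[
    x^*=\arg\min_{x\ge0}\ \tfrac12x^\top(H+I)x-b^\top x .
\]
A point within Euclidean distance \(\epsilon\|b\|_2\) of \(x^*\) can be found by solving
\[
    \mathcal O\bigl(\log^3(2\kappa/\epsilon)\log(2d\kappa/\epsilon)\bigr)
\]
linear systems with matrices \(H+tI\), \(t\ge1/2\), and \(\mathcal O(d)\) further operations per system. There is an absolute constant \(C\) such that residuals of norm at most \((\epsilon/(2d\kappa))^{C}\|b\|_2\) in these systems suffice.
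\end{corollary}
\begin{proof}
The matrix \(M=H+\frac12I\) is a nonsingular M-matrix, so \(w=M^{-1}\mathbf 1\) is positive. It satisfies \eqref{eq:dd}, and \(1/(\kappa+1)\le w_i\le2\sqrt d\). Hence \(Ax=Mx-b\) is \(w\)-accretive. A call is a linear system with matrix \(M+sI\), and its defect is the residual of that system.

Take \(\Phi(x)=x/2+\min\{x,0\}/\lambda\) with \(\lambda=(\epsilon/(\kappa+2))^2\). We have \(\|x^*\|_2\le\|b\|_2\), so the multiplier \(p^*=b-(H+I)x^*\) has norm at most \((\kappa+2)\|b\|_2\). Since \(H+I\succeq I\), inequality \eqref{eq:penalty} holds and gives \(\|x_\lambda-x^*\|_2\le\epsilon\|b\|_2/2\). Apply Theorem~\ref{th:main} from the origin, with \(R=4d\|b\|_2\) and relative accuracy \(\epsilon/(8d(\kappa+1))\).
\end{proof}

Corollary~\ref{cor:obstacle} replaces the \(\widetilde{\mathcal O}(d^{1/3})\) linear solves of \cite{vladu2025} by polylogarithmically many. Suppose that \(H\) is a graph Laplacian and that \(\kappa\) and \(1/\epsilon\) are polynomial in \(d\). By Remark~\ref{rem:bounded}, the systems then need only inverse-polynomial relative accuracy. The randomized solver of Peng and Spielman \cite{peng2014} solves each of them in nearly linear work and polylogarithmic parallel depth. The same bounds therefore hold for the obstacle problem.

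\section{Lower Bounds}
\label{sec:lower}

Douglas--Rachford splitting reaches constant relative \(\ell_1\) accuracy with \(\mathcal O(\sqrt\kappa\log(2d\kappa))\) calls, for every \(h\) and every metric. We show that this is optimal up to the logarithm when either hypothesis of Theorem~\ref{th:main} is relaxed. The algorithms below know \(y\) and the metric. They may choose \(z\) and \(\gamma\) adaptively and at random, and their other computations are unrestricted.

\subsection{Metrics with blocks of order two}

The construction hides a random sign pattern, in the spirit of \cite{svitkina2011}, in each link of a chain. The chain argument is the usual one for randomized lower bounds \cite{woodworth2016}.

\begin{theorem}[Block-diagonal metrics]\label{th:lower}
Let \(\kappa\ge65\) and \(T=\lfloor\sqrt{\kappa-1}/4\rfloor\). There exist \(d=\mathcal O(\kappa^{3/2}\log\kappa)\), a point \(y\in\R^d\), and a block-diagonal matrix \(B\), with blocks of order at most two and eigenvalues \(1\) and \(\kappa\), with the following property. For every randomized algorithm that makes at most \(T/2\) calls, there is a norm \(h\), diagonally dominant with unit weight, for which the output \(\hat x\) satisfies
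\[
    \|\hat x-x^*\|_1\ge\tfrac1{64}\|y-x^*\|_1,\qquad x^*=\prox_h^B(y),
\]
with probability at least \(3/4\).
\end{theorem}
\begin{proof}
\textbf{Construction.}
Put \(\lambda=(\kappa-1)/2\ge8T^2\), \(\beta=1/(8T)\) and \(n=\lceil64T^2\log(16T^2)\rceil\). Write \(x=(x_1,x_1',\ldots,x_T,x_T')\) with parts in \(\R^n\), and define \(B\) by
\[
    \|x\|_B^2=\|x\|_2^2+\lambda\sum_{k=1}^{T-1}\|x_k'-x_{k+1}\|_2^2 .
\]
After reordering the coordinates, \(B\) has the stated form. Let \(\sigma_0=\mathbf 1\) and \(y=(\sigma_0,0,\ldots,0)\). Draw \(\sigma_1,\ldots,\sigma_T\) independently and uniformly from \(\{-1,1\}^n\). Set \(h=\sum_kh_k\), where
\[
    h_k(x_k,x_k')=\min_{a\in\R}\bigl\{\|x_k-a\sigma_{k-1}\|_1+\|x_k'-a\sigma_k\|_1+2n\beta|a|\bigr\}.
\]
By Proposition~\ref{prop:criterion}, \(h\) is diagonally dominant with unit weight. Taking conjugates shows that \(h_k\) is the support function of
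\[
    C_k=\bigl\{(g,g')\in[-1,1]^{2n}:|\sigma_{k-1}^\top g+\sigma_k^\top g'|\le2n\beta\bigr\}.
\]
In particular, \(h\) is a norm.

\medskip\noindent\textbf{The solution.}
Let \(z\in\R^T\) solve
\[
    f_{k-1}-f_k=2z_k\quad(1\le k\le T),\qquad
    f_0=1,\quad f_T=0,\quad f_k=\lambda(z_k-z_{k+1})\quad(0<k<T).
\]
The matrix of this system is \(2I\) plus \(\lambda\) times a path Laplacian, so \(z\ge0\). Thus \(f_k\) decreases from \(1\) to \(0\), and \(\sum_kz_k=1/2\). Consecutive entries of \(z\) differ by at most \(1/\lambda\), so \(|z_k-1/(2T)|\le1/(8T)\). Therefore
\[
    a_k:=z_k-\beta\in\Bigl[\frac1{4T},\frac1{2T}\Bigr].
\]
Let \(x^*\) have parts \(x_k=a_k\sigma_{k-1}\) and \(x_k'=a_k\sigma_k\). The corresponding parts of \(B(y-x^*)\) are
\[
    g=(f_{k-1}-a_k)\sigma_{k-1},\qquad g'=-(f_k+a_k)\sigma_k .
\]
Both \(f_{k-1}-a_k\) and \(f_k+a_k\) lie in \([f_k,f_{k-1}]\subseteq[0,1]\), and their difference is \(2\beta\). So \((g,g')\in C_k\), and its inner product with \((x_k,x_k')\) is \(2n\beta a_k\ge h_k(x_k,x_k')\). Hence \(B(y-x^*)\in\partial h(x^*)\), which means that \(x^*=\prox_h^B(y)\). Also \(\|y-x^*\|_1\le2n\).

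\medskip\noindent\textbf{One pattern per call.}
Fix the random seed of the algorithm. Let \(h^{(j)}\) be obtained from \(h\) by replacing \(h_k\) with the \(\ell_1\) norm for all \(k>j\). Consider the modified run in which call \(j\) is answered using \(h^{(j)}\). In this run, the \(j\)th query depends only on \(\sigma_1,\ldots,\sigma_{j-1}\).

Fix \(k>j\). Divide the \(k\)th pair of parts of the \(j\)th query point by its parameter \(\gamma\), and let \((g,g')\) be the projection of the result onto \([-1,1]^{2n}\). If \((g,g')\in C_k\), then it is also the projection onto \(C_k\). By Moreau's identity, \(h_k\) and the \(\ell_1\) norm then give the same answer. Since \((g,g')\) is independent of \((\sigma_{k-1},\sigma_k)\), Hoeffding's inequality gives
\[
    \Pr\{(g,g')\notin C_k\}\le2e^{-n\beta^2}\le\frac1{8T^2}.
\]
By a union bound, the modified and true runs coincide with probability at least \(7/8\).

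The output of the modified run is independent of the vectors \(\sigma_k\) with \(k>T/2\). The corresponding parts \(x_k'\) contain at least \(nT/2\) coordinates. Conditionally on the output, each of these has error at least \(1/(4T)\) with probability at least \(1/2\), independently of the others. By Hoeffding's inequality, at least \(nT/8\) of them have such an error, with probability at least \(1-e^{-nT/16}\ge7/8\). The total error is then at least \(n/32\ge\|y-x^*\|_1/64\).

The true run therefore has this error with probability at least \(3/4\) over the signs and the seed. Averaging yields a fixed choice of signs with the stated property.
\end{proof}

\subsection{Almost nonexpansive proximal maps}

\begin{corollary}[The Lipschitz constant one is a threshold]\label{cor:threshold}
Let \(0<\zeta\le1\) and \(\zeta^2\kappa\ge325\). Consider the proper, closed, convex functions whose ordinary proximal maps are all \((1+\zeta)\)-Lipschitz in \(\ell_1\). There are a diagonal matrix \(D\), with entries \(1\) and \(\kappa\), and a point \(\tilde y\), in dimension \(\mathcal O(\kappa^{3/2}\log\kappa)\), such that the following holds. Suppose that a randomized algorithm, for every such function \(\tilde h\), finds \(\tilde x^*=\prox_{\tilde h}^D(\tilde y)\) with \(\ell_1\) error below \(\|\tilde y-\tilde x^*\|_1/128\) with probability at least \(1/2\), whenever \(\tilde x^*\ne\tilde y\). Then it needs \(\Omega(\zeta\sqrt\kappa)\) calls in the worst case.
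\end{corollary}
\begin{proof}
Put \(\tau=\zeta/2\) and \(\kappa_0=(1+\tau^2\kappa)/(1+\tau^2)\), so that \(\kappa_0\ge\zeta^2\kappa/5\ge65\). Take \(B\) and \(y\) from Theorem~\ref{th:lower} with condition number \(\kappa_0\). The matrix \(B\) is diagonalized by an orthogonal matrix \(Q\) with blocks of order at most two. Thus
\[
    I+\tau^2Q^\top D_0Q=(1+\tau^2)B
\]
for a diagonal matrix \(D_0\) with entries \(1\) and \(\kappa\).

Let \(Ex=(x,\tau Qx)\), \(D=\operatorname{diag}(I,D_0)\) and \(\tilde y=Ey\). For \(h\) as in Theorem~\ref{th:lower}, define \(\tilde h(Ex)=(1+\tau^2)h(x)\), and let \(\tilde h=+\infty\) outside the range of \(E\). Since \(E^\top E=(1+\tau^2)I\) and \(E^\top DE=(1+\tau^2)B\),
\[
    \prox_{\gamma\tilde h}(z)=E\prox_{\gamma h}\Bigl(\frac{E^\top z}{1+\tau^2}\Bigr),
    \qquad
    \prox_{\tilde h}^D(\tilde y)=E\prox_h^B(y).
\]
The \(\ell_1\) operator norms of \(E\) and \(E^\top\) are at most \(1+\sqrt2\tau\le1+\zeta\) and \(1\), respectively. So \(\tilde h\) belongs to the stated class, and one call for \(h\) simulates one call for \(\tilde h\). The first half of a successful output approximates \(\prox_h^B(y)\) with relative error below \(1/64\). Theorem~\ref{th:lower} now gives the bound \(\Omega(\sqrt{\kappa_0})\).
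\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For diagonally dominant regularizers, a diagonal change of metric costs polylogarithmically many ordinary proximal calls. For SLOPE, anisotropic total variation and the other examples of Section~\ref{sec:prelim}, low-rank methods such as DBS can therefore use arbitrary diagonal scalings at polylogarithmic overhead while treating the regularizer as a black box. The lower bounds show that no such guarantee holds uniformly for block-diagonal scalings, or for proximal maps that expand \(\ell_1\) distances by a fixed factor.

The result has limitations. The constants in \eqref{eq:parameters} were chosen to keep the proof short. With them, the bound improves on \(\sqrt\kappa\) only for extremely large \(\kappa\), and we make no claim about practical performance. Specialized level-set methods remain preferable where they apply. The theorem does not cover Euclidean group norms, isotropic total variation, or spectral regularizers in general.

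Two questions remain open. The first is the smallest power of \(\log\kappa\) that can appear in Theorem~\ref{th:main}. The second is whether a polylogarithmic bound holds for every regularizer whose proximal maps preserve the coordinatewise order, without a common weight \(w\). A positive answer would bring in overlapping Euclidean group norms, restricted to the nonnegative orthant.

\end{document}
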